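# Convex Multiplicative Programming with Many Bounded Factors: An Approximation Scheme with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over a compact convex set, of a convex function plus a product of $k$ convex functions with values in $[0,1]$, where $k$ is unbounded. Any fixed absolute error $\varepsilon$ is attained with a number of convex programs that is polynomial in $k$. There are explicit thresholds $1/e=\varepsilon_0>\varepsilon_1>\cdots$, with $\varepsilon_r\sim 1/(2e^2r)$, such that $\Theta(k^r)$ convex programs are necessary and sufficient for $\varepsilon_r<\varepsilon<\varepsilon_{r-1}$ when the feasible set is accessed through such programs. Under the Strong Exponential Time Hypothesis, the same error requires time $L^{r+1-o(1)}$ on explicit linear instances of length $L$. For sums of a fixed number of products with fixed coefficients, we determine the exponent up to an additive constant.

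**Key words:** Multiplicative programming, approximation scheme, oracle complexity, fine-grained complexity, global optimization.

## 1. Introduction

Let $G\subset\mathbb R^n$ be nonempty, compact and convex. Let $f_0,\dots,f_k$ be convex on $\mathbb R^n$, with $f_1,\dots,f_k$ nonnegative on $G$. The generalized convex multiplicative program is

$$(GCMP)\qquad f^*=\min_{x\in G}f(x),\qquad f(x)=f_0(x)+\prod_{i=1}^k f_i(x).$$

A point $x\in G$ is $\varepsilon$-optimal if $f(x)\le f^*+\varepsilon$. We ask how the work needed to find such a point grows with $k$.

An absolute error has meaning only once a scale is fixed. Our main assumption is

$$0\le f_i(x)\le 1\qquad (x\in G,\ i=1,\dots,k).\tag{1}$$

It holds, for example, when $f_0$ is a design cost and the factors are failure probabilities of independent redundant components. In general it is obtained by dividing each $f_i$ by an upper bound $\overline f_i$, and the tolerance in the original units is then $\varepsilon\prod_i\overline f_i$. Dividing by positive lower bounds gives the alternative assumption

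$$f_i(x)\ge 1\qquad (x\in G,\ i=1,\dots,k).\tag{2}$$

For $f_0=0$, Thoai [23] and Kuno *et al.* [19] reduced the problem to a search in $\mathbb R^k$. Jaumard, Meyer and Tuy [15] did so for general $f_0$. They showed that, for positive factors, $f^*$ is the minimum of the quasiconcave function

$$\varphi(t)=\min_{x\in G}\Big\{f_0(x)+\Big(\frac1k\sum_{i=1}^k t_if_i(x)\Big)^k\Big\}\tag{3}$$

over $\mathcal H=\{t>0:\prod_i t_i=1\}$. Each value of $\varphi$ costs one convex program. The number of factors was the obstacle in their experiments: on linear instances of one size, the mean iteration count rose from 23 for $k=2$ to about $1.2\cdot10^5$ for $k=5$.

The problem is NP-hard already for two linear factors (Matsui [20]). Fully polynomial schemes with relative error are known for products of two linear functions [11, 17], and for classes of objectives that include products of a fixed number of them [10, 12, 21]. These schemes need no assumption like (1), but their cost is exponential in $k$. Under (1), the convex envelope of the monomial gives an error below $1/e$ with a single convex program (see Adams *et al.* [3]). We know of no earlier method that reaches every fixed error with polynomially many programs.

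The purpose of this paper is to give such a method and to prove it optimal. For an integer $r\ge0$ and a real $p>0$, define

$$\Gamma_r(p)=\max_{q\in\mathbb N,\ q>r}\ p^{r/q}\exp\big((q-r)(p^{1/q}-1)\big),\qquad \varepsilon_r=\sup_{0<p\le1}\big(\Gamma_r(p)-p\big).\tag{4}$$

Fix $r$ and $p$. Assume (1) if $p<1$ and (2) if $p>1$, and suppose that the product is at most $p$ at an optimal point $x^*$. We show that $O(k^r)$ evaluations of $\varphi$ bring the objective below $f_0(x^*)+\Gamma_r(p)$ plus any fixed tolerance. A guarantee below $\Gamma_r(p)$ requires $\Omega(k^{r+1})$ convex programs, even if these are arbitrary and are chosen adaptively and at random. Under the Strong Exponential Time Hypothesis (SETH), the same curves govern the running time on explicit linear instances.

Thus, under (1), $O(k)$ programs give error $0.068$ and $O(k^2)$ programs give error $0.034$. The exponent is about $1/(2e^2\varepsilon)$, so the result concerns many factors and moderate accuracy. It does not replace branch-and-bound for few factors and high accuracy.

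Several ingredients have precedents. Enumerating a few dominant terms goes back at least to Sahni [22]. Replacing the remaining factors by an exponential is a Poisson approximation, used algorithmically by Daskalakis and Papadimitriou [9], among others. Sparse enumeration also underlies schemes for polynomials of fixed degree [5, 6, 7], whereas our degree is unbounded. The conditional lower bound uses the protocol of Aaronson and Wigderson [1], in the distributed manner of Abboud *et al.* [2] and Karthik *et al.* [16]. We combine it with an erasure code and a linear program of marginals, so that neither the gap nor the exponent loses a constant factor.

Section 2 reduces the search on $\mathcal H$ to sparse weights, and Section 3 gives the algorithm. The lower bounds are proved in Section 4. Section 5 treats sums of products.

## 2. Reduction to Sparse Weights

Put $d(a)=a-1-\ln a\ge0$. The function $v\mapsto d(e^v)$ is convex, and

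$$\frac{v^2}2-\frac{v^3}6\le d(e^{-v})\le\frac{v^2}2\quad(v\ge0),\qquad d(e^v)\le v^2\quad(|v|\le1).\tag{5}$$

Definition (4) can be rewritten as

$$\Gamma_r(p)=p\,\max_{q>r}\exp\big((q-r)\,d(p^{1/q})\big).\tag{6}$$

The exponent in (6) is nonnegative and tends to $0$ as $q\to\infty$, so the maximum is attained. By (4), $\Gamma_r(p)\le1$ for $p\le1$.

**LEMMA 1.** *We have $\varepsilon_0=1/e$ and*

$$\frac1{e^2(2r+1)}\le\varepsilon_r\le\frac1{2e^2r}\qquad(r\ge1).$$

*In particular, the sequence $(\varepsilon_r)$ is strictly decreasing.*

*Proof.* Since $q(1-p^{1/q})\ge1-p$, we have $\Gamma_0(p)=e^{p-1}$. The function $e^{p-1}-p$ decreases on $[0,1]$, so $\varepsilon_0=1/e$.

Let $r\ge1$, $0<p<1$ and $m=q-r\ge1$. Write $p^{1/q}=e^{-v}$ and $u=1-e^{-v}$. Then $u=2e^{-v/2}\sinh(v/2)\ge ve^{-v/2}$, and therefore

$$e^{-mu}-e^{-mv}=\int_u^v me^{-mz}\,dz\le\int_u^v\frac{dz}{ez}\le\frac v{2e}.$$

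The term of index $q$ in (4) exceeds $p$ by $e^{-rv}(e^{-mu}-e^{-mv})$. This is at most $ve^{-rv}/(2e)\le1/(2e^2r)$.

For the lower estimate take $p=e^{-2}$ and $q=2r$. By (5) and (6),

$$\varepsilon_r\ge e^{-2}\,r\,d(e^{-1/r})\ge\frac{3r-1}{6e^2r^2}\ge\frac1{e^2(2r+1)}.\qquad\blacksquare$$

For $\tau\in\mathbb R^k$, define $t(\tau)\in\mathcal H$ and a nondecreasing convex function $A_\tau$ on $\mathbb R^k_+$ by

$$t_i(\tau)=\exp\Big(\tau_i-\frac1k\sum_j\tau_j\Big),\qquad A_\tau(y)=\Big(\frac1k\sum_i t_i(\tau)y_i\Big)^k.$$

**LEMMA 2.** *For $y\ge0$ we have $\prod_iy_i\le A_\tau(y)$. For $y>0$ we have*

$$A_\tau(y)\le\Big(\prod_iy_i\Big)\exp\Big(\sum_i d(e^{\tau_i}y_i)\Big).$$

*Proof.* The first claim is the inequality of the arithmetic and geometric means. For the second, $z\le e^{z-1}$ gives

$$A_\tau(y)=e^{-\sum_i\tau_i}\Big(\frac1k\sum_ie^{\tau_i}y_i\Big)^k\le\exp\sum_i\big(e^{\tau_i}y_i-1-\tau_i\big).$$

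The $i$-th summand equals $\ln y_i+d(e^{\tau_i}y_i)$. ■

The $i$-th error term vanishes when $\tau_i=-\ln y_i$. The next lemma bounds, independently of $k$, the error left when only $r$ terms are removed in this way.

**LEMMA 3.** *Let $y\in(0,1]^k$ or $y\in[1,\infty)^k$, and let $p=\prod_iy_i$. Let $I$ index the $\min(r,k)$ largest of the numbers $|\ln y_i|$. Then*

$$p\exp\Big(\sum_{i\notin I}d(y_i)\Big)\le\Gamma_r(p).$$

*Proof.* Write $y_i=e^{\pm z_i}$ with a common sign, and order the indices so that $z_1\ge\dots\ge z_k\ge0$. The ordered nonnegative vectors with sum $|\ln p|$ are the convex combinations of the vectors $z^{(q)}$, $1\le q\le k$, whose first $q$ entries equal $|\ln p|/q$ and whose other entries vanish.

The function $z\mapsto\sum_{i>r}d(e^{\pm z_i})$ is convex. Its value at $z^{(q)}$ is $0$ for $q\le r$ and $(q-r)d(p^{1/q})$ for $q>r$. The claim follows from (6). ■

Given $r\ge0$, $\delta>0$ and $s\ge0$, put $M=r+\lfloor s/\delta\rfloor$. Let $W=W(r,\delta,s)$ consist of the vectors $\delta z$, where $z\in\mathbb Z_+^k$ has at most $r$ nonzero entries and sum at most $M$. Then

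$$|W|\le k^r\binom{M+r}{r}\qquad\text{and}\qquad |W|\le(k+1)^M.\tag{7}$$

**THEOREM 4.** *Let $|\ln p|\le s$ and $\prod_iy_i\le p$.*

*(a) If $y\in[0,1]^k$ and $p\le1$, then some $\tau\in W$ satisfies $A_\tau(y)\le e^{r\delta^2/2}\,\Gamma_r(p)$.*

*(b) If $y\in[1,\infty)^k$, then some $\tau\in-W$ satisfies the same inequality.*

*Proof.* Every $A_\tau$ is nondecreasing. We may therefore increase $y$, within the stated box, until its product equals $p$. Then $y>0$.

Take $I$ as in Lemma 3. Set $\tau_i=\delta\lfloor-\ln y_i/\delta\rfloor$ for $i\in I$ and $\tau_i=0$ otherwise. These numbers are nonnegative in case (a) and nonpositive in case (b), and $\sum_i|\tau_i|\le s+r\delta$. Hence $\tau$ lies in the required set.

For $i\in I$ we have $e^{-\delta}<e^{\tau_i}y_i\le1$, so $d(e^{\tau_i}y_i)\le\delta^2/2$ by (5). Lemmas 2 and 3 complete the proof. ■

## 3. An Enumeration Algorithm

### 3.1. General Case

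The following algorithm applies under (1) or (2). Its convex programs are independent of one another.

**Algorithm SPARSE$(r,\delta,s)$**

Step 0 **(initialization)**: set $\mathcal W=W(r,\delta,s)$ under (1), and $\mathcal W=-W(r,\delta,s)$ under (2).

Step 1 **(evaluation)**: for each $\tau\in\mathcal W$, compute a minimizer $x_\tau$ in (3) for $t=t(\tau)$.

Step 2 **(selection)**: return a point $\hat x$ of least value $f$ among the $x_\tau$.

**THEOREM 5.** *Assume (1) or (2). Let $|\ln p|\le s$, with $p\le1$ under (1). For every $x\in G$ with $\prod_if_i(x)\le p$,*

$$f(\hat x)\le f_0(x)+e^{r\delta^2/2}\,\Gamma_r(p).$$

*For fixed $r,\delta,s$, the algorithm solves $O(k^r)$ convex programs.*

*Proof.* By Lemma 2 and (3), every $\tau\in\mathcal W$ satisfies

$$f(\hat x)\le f(x_\tau)\le\varphi(t(\tau))\le f_0(x)+A_\tau\big(f_1(x),\dots,f_k(x)\big).$$

Apply Theorem 4 and (7). ■

**COROLLARY 6.** *Assume (1) and let $\varepsilon>\varepsilon_r$. Then $O(k^r)$ evaluations of $\varphi$ yield an $\varepsilon$-optimal point. The implied constant depends only on $r$ and $\varepsilon$.*

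*Proof.* Put $\eta=\min\{1,(\varepsilon-\varepsilon_r)/2\}$, $s=\ln(1/\eta)$ and $\delta=\sqrt{\eta/(r+1)}$. Then $e^{r\delta^2/2}\le1+\eta$. Let $p^*$ be the product at an optimal point $x^*$, and take $p=\max\{p^*,\eta\}$. Since $\Gamma_r(p)\le1$,

$$f(\hat x)\le f_0(x^*)+\Gamma_r(p)+\eta\le f_0(x^*)+p^*+\varepsilon_r+2\eta\le f^*+\varepsilon.\qquad\blacksquare$$

A relative guarantee holds in terms of the distance between the optimal product and its trivial bound.

**COROLLARY 7.** *Let $f_0\ge0$ on $G$, $0<\varepsilon\le1$ and $s\ge1$. Let $b_1,\dots,b_k>0$ be all upper bounds, or all lower bounds, for the factors on $G$. Suppose that an optimal point $x^*$ satisfies*

$$\Big|\ln\prod_i\frac{f_i(x^*)}{b_i}\Big|\le s.$$

*Then $(k+1)^{3\lceil s^2/\varepsilon\rceil}$ convex programs yield a point with $f(\hat x)\le(1+\varepsilon)f^*$.*

*Proof.* Rescale so that all $b_i=1$, and let $p$ be the product at $x^*$. Take $r=\lceil s^2/\varepsilon\rceil\ge s$ and $\delta=s/(2r)$, so that $M=3r$. For $q>r$, (5) gives

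$$(q-r)d(p^{1/q})\le\frac{(q-r)s^2}{q^2}\le\frac{s^2}{4r}\le\frac\varepsilon4.$$

Also $r\delta^2/2\le\varepsilon/8$. Since $e^{3\varepsilon/8}\le1+\varepsilon$, the claim follows from Theorem 5, (6) and (7). ■

For positive factors, the best lower bounds $b_i$ cost $k$ convex programs. Any feasible point $x$ then supplies the valid choice $s=\max\{1,\ln(f(x)/\prod_ib_i)\}$.

### 3.2. Special Cases

If $f_0=0$, Step 1 minimizes the weighted sums $\sum_ie^{\tau_i}f_i$. For affine factors on a polytope these are linear programs, and their weights are rational if $e^\delta$ is chosen rational. The proof of Theorem 5 does not use the convexity of $G$. It therefore also applies to paths, trees or matchings with $k$ cost functions satisfying (1) or (2).

If factors are repeated, a program in Step 1 depends only on which functions carry the nonzero entries of $\tau$, and on these entries. In the bound $O(k^r)$ one may thus take $k$ to be the number of distinct factors.

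## 4. Lower Bounds

We use two models of computation.

In the *oracle model*, the functions $f_i$ are known and $G$ is not. A *call* submits any closed convex function $\Psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and receives a minimizer of $\Psi$ over $G$. This covers evaluations of $\varphi$, projections, and programs with additional convex constraints. Algorithms may be adaptive and randomized. They must succeed with probability at least $2/3$, whichever minimizers are returned.

In the *explicit model*, $G$ is a polytope given by rational linear constraints, $f_0=0$, and the factors are affine with rational coefficients. Only nonzero coefficients are listed, and $L$ is the length of the input. We consider deterministic algorithms here. SETH [13] asserts that for every $\zeta>0$ there is $\kappa$ such that $\kappa$-SAT with $\ell$ variables cannot be decided in time $O(2^{(1-\zeta)\ell})$.

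### 4.1. A Gap Problem

Fix integers $T>q\ge r\ge1$, and let $N\ge T^2$. Let $Z$ be the polytope of nonnegative $q\times N$ matrices $w$ with unit row sums. A vertex of $Z$ has one entry $1$ in each row.

Call a real $q\times N$ matrix *diffuse* if any $T$ of its entries have sum at most $r-1+1/T$. Call a nonempty polytope $P\subseteq Z$ *diffuse* if all its points are diffuse, and *peaked* if it contains a vertex of $Z$. The following products separate the two cases:

$$\pi_j(w,a)=\prod_{v=1}^N\big(1+(a-1)w_{jv}\big)\qquad(a>0,\ j=1,\dots,q).$$

**LEMMA 8.** *On $Z$ we have $\pi_j(w,a)\ge a$, with equality at the vertices. If $w\in Z$ is diffuse, there are $u_1,\dots,u_q\ge0$ with $\sum_ju_j\ge q-r+1-1/T$ such that*

$$\ln\pi_j(w,a)\ge\ln a+u_j\,d(a)-(a-1)^2q/T$$

*for all $j$ and all $a>0$ with $|a-1|\le T/(2q)$.*

*Proof.* By concavity, $\ln(1+(a-1)w_{jv})\ge w_{jv}\ln a$, with equality when $w_{jv}\in\{0,1\}$. This proves the first claim.

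Let $B$ index the $T$ largest entries of $w$, and let $u_j$ be the mass of row $j$ outside $B$. The bound on $\sum_ju_j$ follows from diffuseness. Entries outside $B$ are at most $q/T$. For these we use $\ln(1+z)\ge z-z^2$, valid for $|z|\le1/2$. For entries in $B$ we use the preceding inequality. Thus

$$\ln\pi_j(w,a)\ge(1-u_j)\ln a+u_j(a-1)-(a-1)^2q/T.\qquad\blacksquare$$

### 4.2. Number of Convex Programs

**PROPOSITION 9.** *For fixed $q,r,T$, distinguishing peaked from diffuse polytopes requires $\Omega(N^r)$ calls.*

*Proof.* Let $U$ be the polyhedron of all diffuse matrices. The polytope $P_0=Z\cap U$ contains the constant matrix $1/N$, so it is nonempty and diffuse. For a vertex $e^S$ of $Z$ with support $S$, the polytope $P_S=\operatorname{conv}(P_0\cup\{e^S\})$ is peaked. Fix an oracle for $P_0$. Let the oracle for $P_S$ give the same answer whenever that answer is valid.

Consider a call $\Psi$ with answer $w^0$ on $P_0$. The convex set

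$$C=\{w\in Z:\Psi(w)<\Psi(w^0)\}$$

is disjoint from $U$. The answer on $P_S$ differs from $w^0$ only if $S$ belongs to $\mathcal F=\{S:C\cap P_S\ne\emptyset\}$. With $\theta=1/(2T^2)$, we claim that

$$|\mathcal F|\le\theta^{-q}N^{q-r}.\tag{8}$$

Assume $\mathcal F\neq\emptyset$. There is a nonconstant affine function $\psi$ with $\psi\le0$ on $C$ and $\psi\ge0$ on $U$. It is positive on the interior of $U$. A point of $C\cap P_S$ has the form $(1-\lambda)w+\lambda e^S$ with $w\in P_0$ and $\lambda>0$. Hence $\psi(e^S)\le0$ for all $S\in\mathcal F$, and no average of these vertices is interior to $U$.

We now pass to a spread subfamily, as is customary for sunflower problems (see [4]). For a set $K$ of matrix positions, let $\mathcal F_K=\{S\in\mathcal F:K\subseteq S\}$. Choose $K$ maximal under inclusion subject to $|\mathcal F_K|\ge\theta^{|K|}|\mathcal F|$. The empty set qualifies, and $|K|\le q$.

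By maximality, the average of the $e^S$ over $\mathcal F_K$ has all entries outside $K$ below $\theta$. If $|K|\le r-1$, any $T$ of its entries sum to at most $r-1+1/(2T)$. The average is then interior to $U$, which is impossible. Thus $|K|\ge r$, and

$$\theta^q|\mathcal F|\le|\mathcal F_K|\le N^{q-r}.$$

This proves (8).

Fix the random choices of an algorithm that makes at most $\Lambda$ calls. By (8), its runs on $P_0$ and $P_S$ coincide for all but a fraction $\Lambda\theta^{-q}N^{-r}$ of the $N^q$ supports $S$. Averaging over the random choices shows that success probability $2/3$ forces $\Lambda\ge\theta^qN^r/3$. ■

### 4.3. Running Time

We use the sparsification lemma [14]. For all $\kappa$ and $\gamma>0$, a $\kappa$-CNF formula with $\ell$ variables can be rewritten, in time $2^{\gamma\ell}\ell^{O(1)}$, as a disjunction of at most $2^{\gamma\ell}$ $\kappa$-CNF formulas on the same variables, each with $O_{\kappa,\gamma}(\ell)$ clauses.

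**PROPOSITION 10.** *Fix $q,r,T$ and $\zeta>0$. Under SETH, no algorithm distinguishes peaked from diffuse polytopes in time $O(L^{r+1-\zeta})$, where the polytope is given as a linear image of a rational polytope and $L$ is the length of this description.*

*Proof.* Let a $\kappa$-CNF formula have $\ell$ variables and $O(\ell)$ clauses, with $\ell$ large. After adding at most $r$ variables, we have $\ell=(r+1)b$ for an integer $b$. Put $N=2^b$.

We construct $N^{o(1)}$ polytopes, each in time $N^{1+o(1)}$. If the formula is satisfiable, one of them will be peaked. Otherwise all will be diffuse.

*Encoding.* Identify assignments, $\mathbb F_2$-linearly, with polynomials of degree at most $r$ over $\mathbb F_N$. Let $v_0,\dots,v_q$ be the values of such a polynomial at $q+1$ fixed distinct points.

Throughout the proof, $J$ ranges over the subsets of $\{0,\dots,q\}$ of size $r+1$ that contain $0$. For each $J$, the map from assignments to $v_J=(v_j)_{j\in J}$ is an $\mathbb F_2$-linear bijection.

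By repetition, arrange that there are $h^2$ clauses, with $h=O(\sqrt\ell)$, each having exactly $\kappa$ literals. Index them by $(u,i)\in\{1,\dots,h\}^2$. By linearity, the truth value of literal $l$ of clause $(u,i)$ has the form

$$\bigoplus_{j\in J}\beta^{J,j}_{u,i,l}(v_j),$$

with easily computed functions $\beta^{J,j}_{u,i,l}:\mathbb F_N\to\{0,1\}$. A negation is absorbed into the term $j=0$.

*Arithmetization.* Choose a prime $Q$ with $\ell\le Q\le2\ell$. For large $\ell$ it is odd and exceeds $h$. Let $Y^{J,j}_{i,l}(v;X)\in\mathbb F_Q[X]$ be the polynomial of degree less than $h$ with value $\beta^{J,j}_{u,i,l}(v)$ at $X=u$, for $u=1,\dots,h$. Define

$$R_J(v_J;X)=\sum_{i=1}^h\ \prod_{l=1}^{\kappa}\frac12\Big(1+\prod_{j\in J}\big(1-2Y^{J,j}_{i,l}(v_j;X)\big)\Big).\tag{9}$$

Its degree is at most $\Delta=\kappa(r+1)h$. At $X=u$ it counts the violated clauses $(u,i)$, and this count is less than $Q$. Consequently $R_J(v_J;\cdot)$ vanishes on $\{1,\dots,h\}$ exactly when $v_J$ encodes a satisfying assignment.

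A *guess* is a family $(\widetilde R_J)_J$ of polynomials over $\mathbb F_Q$ of degree at most $\Delta$ that vanish on $\{1,\dots,h\}$. There are $2^{O(\sqrt\ell\log\ell)}=N^{o(1)}$ guesses. We build one polytope for each.

For $\omega\in\mathbb F_Q$, let $g_{\omega j}(v)$ be the list of all values $Y^{J,j}_{i,l}(v;\omega)$ with $J\ni j$. It belongs to a set $\mathcal M_j$ of size $Q^{O(h)}=N^{o(1)}$. At $X=\omega$, the right side of (9) is a function of the lists $g_{\omega j}(v_j)$, $j\in J$. Say that $m\in\mathcal M_0\times\dots\times\mathcal M_q$ is *accepted at* $\omega$ if, for every $J$, this function takes the value $\widetilde R_J(\omega)$ at $(m_j)_{j\in J}$.

*The polytope.* Introduce nonnegative variables $\lambda$, $\mu_{jv}$ and $\nu_{\omega m}$, where $0\le j\le q$, $v\in\mathbb F_N$, and $m$ is accepted at $\omega$. Impose

$$\lambda+\sum_v\mu_{jv}=1\qquad\text{for all }j,\tag{10}$$

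$$\sum_{m:\ m_j=g}\nu_{\omega m}=\sum_{v:\ g_{\omega j}(v)=g}\mu_{jv}\qquad\text{for all }\omega,\ j\text{ and }g\in\mathcal M_j.\tag{11}$$

The solution set is bounded. It contains the point with $\lambda=1$ and all other variables zero. Let $P\subseteq Z$ be its image under

$$w_{jv}=\mu_{jv}+\lambda/N\qquad(1\le j\le q).$$

There are $O(N)$ variables and $N^{o(1)}$ equations, so the description can be written in time $N^{1+o(1)}$.

*Satisfiable formulas.* Let $v_0,\dots,v_q$ encode a satisfying assignment. The polynomials $R_J(v_J;\cdot)$ form a guess. For this guess, $(g_{\omega j}(v_j))_j$ is accepted at every $\omega$. Put unit mass on these tuples and on the $v_j$, and take $\lambda=0$. This solves (10) and (11), and its image is a vertex of $Z$.

*Unsatisfiable formulas.* Fix a guess, a solution of (10) and (11), and a set $B$ of $T$ positions $(j,v)$ with $j\ge1$. Call $v_0$ *bad at* $\omega$ if

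$$R_J(v_J;\omega)=\widetilde R_J(\omega)$$

for some $J$ and some choice of $(j,v_j)\in B$ for $j\in J\setminus\{0\}$.

There are at most $T^r$ such choices. For each of them the two polynomials are distinct, because no assignment is satisfying. Every $v_0$ is therefore bad at no more than $T^r\Delta$ points. By averaging, there is $\omega$ with

$$\sum_{v_0\text{ bad at }\omega}\mu_{0v_0}\le T^r\Delta/Q.\tag{12}$$

Fix this $\omega$. For an accepted $m$, let $\chi(m)$ count the indices $j\ge1$ such that $m_j=g_{\omega j}(v)$ for some $(j,v)\in B$. By (11),

$$\sum_{(j,v)\in B}\mu_{jv}\le\sum_m\nu_{\omega m}\,\chi(m).$$

Suppose $\chi(m)\ge r$. Form $J$ from $0$ and $r$ of the counted indices. Since $m$ is accepted, every $v_0$ with $g_{\omega0}(v_0)=m_0$ is bad at $\omega$.

By (11) for $j=0$ and by (12), the tuples with $\chi(m)\ge r$ thus have total mass at most $T^r\Delta/Q$. The mass of all tuples is $1-\lambda\le1$. It follows that

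$$\sum_{(j,v)\in B}w_{jv}\le r-1+\frac{qT^r\Delta}Q+\frac TN.$$

Since $\Delta/Q=O(\ell^{-1/2})$, this is at most $r-1+1/T$ for large $\ell$. Hence $P$ is diffuse.

*Conclusion.* Suppose that the stated algorithm exists. We may assume $\zeta\le1$. Given any $\kappa$-CNF formula, sparsify it with $\gamma=\zeta/(2r+2)$. Run the algorithm on all resulting polytopes, stopping each run at its time bound. Report satisfiability if some run answers "peaked". The report is correct, and the total time is

$$2^{\gamma\ell}N^{r+1-\zeta+o(1)}=2^{(1-\gamma+o(1))\ell}.$$

As $\gamma$ does not depend on $\kappa$, this contradicts SETH. ■

### 4.4. Optimality of the Algorithm

**THEOREM 11.** *Fix $r\ge1$, $p>0$ and $c$ with $p\le c<\Gamma_{r-1}(p)$. Consider instances with $f_0=0$ and affine factors on a polytope, satisfying (1) if $p<1$ and (2) if $p>1$. Distinguishing $f^*\le p$ from $f^*>c$*

*(a) requires $\Omega(k^r)$ calls in the oracle model;*

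*(b) under SETH, is impossible in time $O(L^{r+1-\zeta})$ in the explicit model, for every $\zeta>0$.*

*Proof.* Since $\Gamma_{r-1}(1)=1$, we have $p\ne1$. By (6), there is $q\ge r$ such that $a=p^{1/q}$ satisfies

$$a^q\le p\qquad\text{and}\qquad q\ln a+(q-r+1)\,d(a)>\ln c.$$

For (b), decrease $a$ slightly to a rational number on the same side of $1$, keeping both inequalities.

Given $P\subseteq Z$, minimize $\prod_{j=1}^q\pi_j(w,a)$ over $P$. In case (b), use the variables of the polytope whose image is $P$. There are $k=qN$ affine factors, each lying between $a$ and $1$. Other values of $k$ are reached by adding factors equal to $1$.

If $P$ is peaked, then $f^*=a^q\le p$. If $P$ is diffuse, Lemma 8 gives

$$\ln f^*\ge q\ln a+(q-r+1-1/T)\,d(a)-(a-1)^2q^2/T>\ln c,$$

provided the constant $T$ is large enough. Apply Propositions 9 and 10. ■

By Theorem 5, the same decision takes $O(k^r)$ calls whenever $c>\Gamma_r(p)$. The curves $\Gamma_r$ are therefore the exact boundaries between successive powers of $k$.

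**COROLLARY 12.** *Assume (1), and fix $r\ge1$ and $\varepsilon_r<\varepsilon<\varepsilon_{r-1}$. The worst-case number of calls needed to find an $\varepsilon$-optimal point of $(GCMP)$ is $\Theta(k^r)$, and*

$$\Big|r-\frac1{2e^2\varepsilon}\Big|<1.$$

*Under SETH, for no $\zeta>0$ can such a point be found in time $O(L^{r+1-\zeta})$ in the explicit model.*

*Proof.* The upper bound is Corollary 6, and the estimate of $r$ follows from Lemma 1. Since $\varepsilon<\varepsilon_{r-1}$, there are $p\in(0,1)$ and $c$ with $p+\varepsilon<c<\Gamma_{r-1}(p)$. In the two cases of Theorem 11, an $\varepsilon$-optimal point has value at most $p+\varepsilon$ or greater than $c$, respectively. Evaluating its factors with $O(\log k)$ digits tells these cases apart. ■

**REMARK 13.** The explicit instances have $L^{o(1)}$ equations and, after scaling, integer data of $O(\log L)$ bits. A linear program of this form is solved in expected time $L^{1+o(1)}$ by applying Clarkson's algorithm [8] to its dual. On these instances SPARSE takes expected time $L^{r+1+o(1)}$, which matches the exponent in Corollary 12.

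**REMARK 14.** A bound such as $s$ in Corollary 7 is necessary, and the exponent there has the right order. Let $s\ge1$, $\varepsilon\le1/24$, $p=e^{-s}$ and $r=\lfloor s^2/(12\varepsilon)\rfloor\ge s/2$. Taking $q=2r$ in (6) and using (5) gives

$$\Gamma_r(p)/p\ge e^{s^2/(12r)}>1+\varepsilon.$$

In the proof of Theorem 11(a), all products lie in $[p,1]$. The ratio $1+\varepsilon$ thus requires $\Omega(k^{r+1})$ calls under the hypotheses of Corollary 7.

## 5. Sums of Products

Konno *et al.* [18] studied sums of products with two factors each. We allow any number of factors. Fix nonzero reals $\alpha_1,\dots,\alpha_m$, at least one of them positive, and consider

$$\min_{x\in G}\ f_0(x)+\sum_{j=1}^m\alpha_j\prod_{i\in S_j}f_i(x).\tag{13}$$

The sets $S_j$ partition $\{1,\dots,k\}$, and the same function may appear under several indices. All factors satisfy (1). They are convex in the terms with $\alpha_j>0$ and concave in the others. This includes any polynomial with $m$ monomials, of any degree, on a compact convex subset of the unit cube. Put

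$$\sigma=\Big(\sum_{\alpha_j>0}\sqrt{\alpha_j}\Big)^2,\qquad\rho=\frac{\sigma}{2e^2\varepsilon},\qquad C=6\max_{\alpha_j>0}\sqrt{\sigma/\alpha_j}.$$

**THEOREM 15.** *Fix $\alpha_1,\dots,\alpha_m$ and $\varepsilon>0$.*

*(a) An $\varepsilon$-optimal point of (13) can be found with $O(k^{\rho+m})$ convex programs.*

*(b) For every integer $r$ with $1\le r\le\rho-C$, finding such a point requires $\Omega(k^r)$ calls. If the $\alpha_j$ are rational and SETH holds, it cannot be done in time $O(L^{r+1-\zeta})$ in the explicit model, for any $\zeta>0$.*

*Proof.* For $\alpha_j>0$ let $\rho_j=\rho\sqrt{\alpha_j/\sigma}$. Summing over these indices gives

$$\sum_j\rho_j=\rho,\qquad\sum_j\frac{\alpha_j}{2e^2\rho_j}=\varepsilon.$$

(a) Put $r_j=\lfloor\rho_j\rfloor+1$, so that $\sum_j\alpha_j\varepsilon_{r_j}<\varepsilon$ by Lemma 1. Fix $\eta>0$. By Theorem 4, applied as in Corollary 6, a product with $\alpha_j>0$ has $O(k^{r_j})$ convex majorants such that, at each point, one of them has error at most $\varepsilon_{r_j}+\eta$.

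For $\alpha_j<0$, write the product as $g^h$, where $h=|S_j|$ and the geometric mean $g$ is concave. The functions

$$-\lambda^h-h\lambda^{h-1}(g-\lambda),\qquad\lambda\in[0,1],\quad\lambda^h\in\eta\mathbb Z,$$

are convex majorants of $-g^h$. There are at most $1+1/\eta$ of them. At each point, the largest $\lambda\le g$ gives error at most $\eta$.

Solve one convex program for each way of choosing one majorant per term, and return the best minimizer. There are $O(k^{\sum r_j})=O(k^{\rho+m})$ programs. The error is at most $\sum_{\alpha_j>0}\alpha_j\varepsilon_{r_j}+\eta\sum_j|\alpha_j|$, which is at most $\varepsilon$ for small $\eta$.

(b) Take $f_0=0$ and make the negative terms zero. For the others put

$$q_j=\lceil2\rho_j\rceil,\qquad a_j=e^{-1/\rho_j},\qquad p_j=a_j^{q_j},\qquad q=\sum_jq_j.$$

Divide the $q$ rows of $Z$ into groups of sizes $q_j$. Let the $j$-th product be the product of $\pi_i(w,a_j)$ over the rows $i$ of group $j$. At a vertex of $Z$, the objective equals $V=\sum_j\alpha_jp_j$.

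Let $z=C/(3\rho)\le1/3$, so that $1/\rho_j\le z/2$. By (5),

$$\alpha_j\,p_j\,d(a_j)\ge\frac{\alpha_j}{2e^2\rho_j^2}\Big(1-\frac1{\rho_j}\Big)\Big(1-\frac1{3\rho_j}\Big)\ge(1-z)\frac\varepsilon\rho.$$

Lemma 8 and the inequality $e^u\ge1+u$ show that the objective at a diffuse point is at least

$$V+(1-z)\frac\varepsilon\rho\,(q-r+1)-O(1/T).$$

Now $q-r+1\ge\rho+C=\rho(1+3z)$ and $(1-z)(1+3z)\ge1+z$. For large $T$, the minimum over a diffuse polytope therefore exceeds $V+(1+z/2)\varepsilon$.

A gap greater than $\varepsilon$ persists when the $a_j$ are replaced by close rational numbers. An $\varepsilon$-optimal point thus distinguishes peaked from diffuse polytopes, and Propositions 9 and 10 apply. ■
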